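\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bF}{\bm F}
\newcommand{\bG}{\bm G}\newcommand{\bI}{\bm I}\newcommand{\bK}{\bm K}
\newcommand{\bN}{\bm N}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bLam}{\bm\Lambda}\newcommand{\bGam}{\bm\Gamma}
\newcommand{\bPhi}{\bm\Phi}\newcommand{\bPsi}{\bm\Psi}\newcommand{\bTh}{\bm\Theta}
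\newcommand{\cS}{\mathcal S}\newcommand{\T}{\mathsf T}\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fast Karhunen-Lo\`eve Transforms of Stationary Windows Based on a Commutator of Rank Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Karhunen-Lo\`eve transform of a window of length $M$ from a real process with a rational spectrum of order $p$ is known to be a discrete cosine transform followed by a correction of at most $p$ Cauchy stages per parity branch, at a cost linear in $p$. This paper shows that the correction can be applied, with error at most $\eps$ in the spectral norm, in $O(M\log(2p)\log^2(\eps^{-1}\log M))$ operations. For an arbitrary real stationary window, with no model, $O(M\log M\log^2(\eps^{-1}\log M))$ operations suffice. At fixed accuracy the whole transform therefore takes $O(M\log M)$ operations for all orders up to $M^{1/(\log\log M)^2}$, and at most a factor $(\log\log M)^2$ more in every case. The error is measured against an exact eigenbasis, a suitably chosen one if eigenvalues are repeated. The bounds depend neither on the poles nor on the gaps between eigenvalues. They are asymptotic, and they exclude a design stage that starts from a dense eigendecomposition and runs once per model and accuracy. The construction uses the fact that a Toeplitz matrix commutes, up to rank four, with the generator of the cosine class. It factors the correction exactly along a tree of frequency bands, each represented by a small sample of eigenvectors, and shows that the blocks of the factors are close to Cauchy-like matrices whose displacement rank does not depend on the order.
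\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Karhunen-Lo\`eve transform (KLT) decorrelates a window of a stationary process exactly, but as a dense matrix it takes $M^2$ multiplications per window, and the discrete cosine transform of type II (DCT-II) has long been used in its place~\cite{ahmed}. For simple models the exact transform is itself fast. Reznik factors the first-order KLT into cosine cores and a Cauchy correction~\cite{reznik1,reznik2}, a structure also found for rank-one updates of the path graph~\cite{dctplus}. Thornton~\cite{thornton} shows that a window with a rational spectrum of order $p$ departs from the class diagonalized by the DCT-II by rank at most $2p$, and turns the departure into a cascade of at most $p$ Cauchy stages per parity branch. The resulting count is $O(pM\log M)$ at fixed accuracy, and a recursive factorization of the same cost for autoregressive windows is given in~\cite{reznik3}. Counting each stage as linear in $M$, as~\cite{reznik2} does, lowers the cost of the cascade form to $O(M\log M+pM)$. All of these counts are quadratic when $p$ is comparable to $M$, and none of them covers a spectrum that is not rational.

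For a general window the best count we know comes from structured eigensolvers. In the Fourier basis a Toeplitz matrix has off-diagonal blocks of numerical rank $O(\log M)$~\cite{bkw}. Divide and conquer on the compressed matrix~\cite{vogel,ouxia}, which builds on~\cite{gueis}, then gives an eigenvector matrix that can be applied in $O(M\log^2M)$ operations at fixed accuracy. That matrix diagonalizes a perturbation of the covariance, so its distance from the KLT depends on the eigenvalue gaps. These can be exponentially small in $M$, as they are for a band-limited process~\cite{slepian}.

This paper makes the cost of the correction logarithmic in the order, and bounds it for every real stationary window with no condition on the gaps (Theorem~\ref{thm:main}). Table~\ref{tab:counts} compares the counts. At fixed accuracy the count of Theorem~\ref{thm:main}(b) is never of larger order than $M\log M+pM$, and it is of smaller order as soon as $p/\log M\to\infty$.

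\begin{table}[t]
\caption{Operations per window at fixed accuracy, after the design stage}
\label{tab:counts}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Method & window & count\\
\midrule
Cascade~\cite{thornton}, recursion~\cite{reznik3} & order $p$ & $O(pM\log M)$\\
Cascade with stages of linear cost & order $p$ & $O(M\log M+pM)$\\
Theorem~\ref{thm:main}(b) & order $p$ & $O(M\log M+M\log(2p)(\log\log M)^2)$\\
\midrule
Divide and conquer~\cite{vogel,ouxia,bkw}, backward error & any & $O(M\log^2M)$\\
Theorem~\ref{thm:main}(a), forward error & any & $O(M\log M(\log\log M)^2)$\\
\bottomrule
\end{tabular}
\end{table}

The results fall into three groups. The first concerns a single Cauchy-like matrix with arbitrary real nodes. The multipole method applies it with an error in the spectral norm that does not depend on how the nodes cluster (Proposition~\ref{prop:cauchy}). The second is an exact factorization of the correction along a dyadic tree of frequency bands, with bounded partial products (Proposition~\ref{prop:factor}), whose blocks are nearly Cauchy-like because the covariance has a commutator of rank four (Proposition~\ref{prop:blocks}). The third shows that for a rational spectrum the tree can stop at depth $O(\log 2p)$ (Proposition~\ref{prop:leaves}). Section~\ref{sec:other} treats vector and integrated windows. It also examines the route to an order-free count that~\cite{thornton} suggests and leaves open, hierarchical compression of the merged correction, and shows that the ranks involved can grow in proportion to $p$.

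Several ingredients are borrowed. The commutator and the passage to Cauchy-like matrices are classical in displacement theory~\cite{hjr,gko}. The multipole method~\cite{greengard,pan}, its well-separated pairs~\cite{callahan} and its nested bases~\cite{hks} are standard. The tree follows the butterfly algorithms~\cite{michielssen,oneil}, although their hypothesis, that complementary blocks have low rank, is not assumed. Representing a spectral band by a subset of coordinates is the idea of the graph filter banks of~\cite{shuman}, and the subsets come from the sparsification theorem of~\cite{bss} in the form given in~\cite{cnw}. To our knowledge the factorization built from them, the bound in the spectral norm and the two counts are new.

The gain is asymptotic and concerns the apply stage alone. The design stage is dense and more expensive than those of the methods above, the constants are large, and no implementation is reported.

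\section{Setting}\label{sec:setting}

Let $x_t$ be a real stationary process with autocovariance $\gamma_k$. Its window of length $M\ge4$ has covariance $\bR=[\gamma_{i-j}]_{0\le i,j<M}$, and a KLT is a map $\bm x\mapsto\bU^\T\bm x$ with $\bU$ an orthonormal eigenbasis of $\bR$. The spectrum is rational of order at most $p$, $p\ge1$, if it equals $\nu(\cos\omega)/\alpha(\cos\omega)$ for real polynomials of degree at most $p$ with $\alpha>0$ on $[-1,1]$. An ARMA($p_1,p_2$) process has order at most $\max(p_1,p_2)$, and the order of a sum of uncorrelated processes is at most the sum of their orders. The degree of a rational function is the larger of the degrees of its numerator and denominator.

Let $(\bY\bm x)_n=(x_{n-1}+x_{n+1})/2$ for $0\le n<M$, with $x_{-1}=x_0$ and $x_M=x_{M-1}$. With $\bC$ the orthogonal DCT-II matrix, whose rows are the basis vectors~\cite{strang},
\[
\bC\bY\bC^\T=\bD=\diag(y_j),\qquad y_j=\cos(\pi j/M),\quad 0\le j<M .
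\]
The $y_j$ form the \emph{grid}. They lie in $(-1,1]$ and are at least $2\sin^2(\pi/2M)\ge2/M^2$ apart. The DCT-II takes $O(M\log M)$ operations at every length~\cite{bluestein}. Writing $\bU^\T=\bV^\T\bC$, we call $\bV^\T$ the \emph{correction}. The matrix $\bV$ is an eigenbasis of $\bC\bR\bC^\T$.

Norms are spectral unless marked, logarithms are to base two, $[\bA,\bB]=\bA\bB-\bB\bA$, and all implied constants are absolute. An operation is an addition or a multiplication by a stored real constant. The constants may depend on the model and the accuracy, and computing them is the design stage, which is not counted. Every fast form below is a sequence of products with dense blocks, so it applies the transposed matrix at a cost of the same order. The \emph{displacement rank} of a matrix $\bX$, for row nodes $x_i$ and column nodes $z_j$, is the rank of $[(x_i-z_j)X_{ij}]$, and $\bX$ is called Cauchy-like when that rank is small.

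\section{The Commutator and the Cost of the Correction}\label{sec:main}

\begin{proposition}\label{prop:comm}
(a) [commutator] Every Toeplitz matrix $\bT$ has $\rank[\bT,\bY]\le4$.
(b) [departure] If the spectrum is rational of order at most $p$ and $c=\nu/\alpha$, then $\rank(\bR-c(\bY))\le2p$.
(c) [functions] Let $\bA$ be square and let $f$ be rational of degree at most $d$, with no pole on the grid. Then $\rank[\bA,f(\bD)]\le d\rank[\bA,\bD]$. Moreover $\rank[\bA,\,\cdot\,]$ is subadditive over sums and products and is unchanged by inversion.
\end{proposition}

\begin{proof}
(a) For $1\le i,j\le M-2$ the entries $(i,j)$ of $\bT\bY$ and $\bY\bT$ both equal $(t_{i-j-1}+t_{i-j+1})/2$. The commutator is therefore supported on two rows and two columns.

(b) In the rows $p\le n\le M-1-p$, the matrices $\alpha(\bY)$ and $\nu(\bY)$ act as convolutions with the Fourier coefficients of $\alpha(\cos\omega)$ and $\nu(\cos\omega)$. The first sequence convolved with $\gamma$ is the second. So $\alpha(\bY)\bR-\nu(\bY)$ vanishes in these rows, and $\alpha(\bY)$ is invertible.

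(c) For $f=f_1/f_2$ the quotient $(f_1(x)f_2(y)-f_1(y)f_2(x))/(x-y)$ is a polynomial of degree below $d$ in each variable. Hence $f(x)-f(y)=(x-y)\sum_{a<d}g_a(x)h_a(y)$ on the grid, for some functions $g_a,h_a$, and
\[
[\bA,f(\bD)]=\sum_{a<d}g_a(\bD)[\bA,\bD]h_a(\bD).
\]
The rest follows from $[\bA,\bB\bB']=[\bA,\bB]\bB'+\bB[\bA,\bB']$ and $[\bA,\bB^{-1}]=-\bB^{-1}[\bA,\bB]\bB^{-1}$.
\end{proof}

Part (b) is the rank bound of~\cite{thornton}, and it is what the cascade uses. Part (a) does not involve the order, and it is what the construction below uses.

\begin{theorem}\label{thm:main}
Every real stationary window covariance $\bR$ has an orthonormal eigenbasis $\bU$ with the following property. For each $0<\eps\le\frac12$ there is a matrix $\tilde\bV$ with
\[
\norm{\tilde\bV^\T\bC-\bU^\T}\le\eps
\]
such that, with $\chi=\log(\eps^{-1}\log M)$, both $\tilde\bV^\T$ and $\tilde\bV$ can be applied

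(a) [any window] in $O(\chi^2M\log M)$ operations;

(b) [rational spectrum] in $O(\chi^2M\log 2p)$ operations, if the spectrum is rational of order at most $p$.

\noindent If the eigenvalues of $\bR$ are simple, $\bU$ may be any of its orthonormal eigenbases.
\end{theorem}

At fixed $\eps$, part (b) is $O(M\log M)$ whenever $p\le M^{1/(\log\log M)^2}$. Theorem~\ref{thm:main} follows from the next statement, applied to $\bA=\bC\bR\bC^\T$ with $r=4$ and with $2p$ in place of $p$.

\begin{theorem}\label{thm:general}
Let $\bA$ be real symmetric of size $M$ with $\rank[\bA,\bD]\le r$, $r\ge1$. Then $\bA$ has an orthonormal eigenbasis $\bV$ such that, for each $0<\eps\le\frac12$ and with $\chi=\log(r\eps^{-1}\log M)$, some matrix within $\eps$ of $\bV^\T$ can be applied

(a) in $O(r\chi^2M\log M)$ operations;

(b) in $O(r\chi^2M\log2p)$ operations, if $\rank(\bA-c(\bD))\le p$ for a real rational function $c$ of degree at most $p$, $p\ge1$, with no pole on the grid.
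\end{theorem}

The proof occupies Sections~\ref{sec:cauchy} to~\ref{sec:rational} and starts with a reduction.

\emph{Distinct nodes.} Replace $\bA$ by $\bA+t\bD$ and $c(y)$ by $c(y)+ty$. This changes neither the commutator nor $\bA-c(\bD)$, and it raises the degree of $c$ to at most $p+1$. The discriminant of $\bA+t\bD$ is a polynomial in $t$ that is nonzero for large $t$. So for all but finitely many $t$ the eigenvalues are simple and $c(y)+ty$ is injective on the grid. Along some sequence of such $t\to0$ the eigenbases $\bV_t$ converge to an eigenbasis $\bV$ of $\bA$, and for given $\eps$ we take $t$ with $\norm{\bV_t-\bV}\le\eps/2$. It therefore suffices to reach the error $\eps/2$ when $\bA$ has simple eigenvalues and, in (b), $c$ is injective on the grid. Both are assumed through Section~\ref{sec:rational}.

\section{Cauchy-Like Stages with Arbitrary Nodes}\label{sec:cauchy}

The multipole method controls the relative error of each entry. The nodes used below are eigenvalues, about whose spacing nothing is known, so entrywise control has to be converted into a bound in the spectral norm that ignores the spacing.

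\begin{proposition}\label{prop:cauchy}
Let $\bX$ be a real matrix with $N$ rows and columns in all, of displacement rank at most $k$, $k\ge1$, for distinct real row nodes $x_i$ and distinct real column nodes $z_j$. A row node may equal a column node.

(a) [modulus] The matrix $|\bX|=[\,|X_{ij}|\,]$ has norm $O(\sqrt k\,\log^{3/2}N)\norm{\bX}$.

(b) [fast form] For $0<\delta\le\frac12$, some matrix within $\delta\norm{\bX}$ of $\bX$ can be applied in $O(kN\log(k\delta^{-1}\log N))$ operations.
\end{proposition}

\begin{proof}
Let $\norm{\bX}\le1$. This bound and the bound on the displacement rank pass to submatrices and to the transpose.

(a) \emph{A separated block.} Suppose that $|x_i-\xi|\le\rho$ and $|z_j-\xi|\ge2\rho>0$ throughout a submatrix. The matrix with entries
\[
X_{ij}\frac{x_i-z_j}{z_j-\xi}=X_{ij}\frac{x_i-\xi}{z_j-\xi}-X_{ij}
\]
has rank at most $k$ and norm at most $\frac32$, and its entries have modulus at least $|X_{ij}|/2$. So the submatrix has Frobenius norm at most $3\sqrt k$.

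\emph{A balanced cut.} Let the nodes take $n\ge9$ distinct values, and put $n_0=\lceil n/4\rceil$. Take a shortest closed interval containing $n_0$ of the values, and let $h$ be its length. Each of the two adjacent open intervals of length $h$ contains fewer than $n_0$ values, so it contains an open gap of length at least $h/n_0$ with no value in it. Let $J$ be the closed interval between the two gaps. It has length at most $3h$ and contains between $n_0$ and $3n_0-2$ values. Hence at most $4n/5$ values lie inside $J$, and at most $4n/5$ outside.

Cover each half of $J$, from its end inward, by intervals of lengths $h/n_0,2h/n_0,4h/n_0,\dots$, the last one shortened. There are $O(\log n)$ of them, and the distance of each from the values outside $J$ is at least its length. By the first step, the two blocks of $\bX$ that couple the inside of $J$ to the outside have Frobenius norm $O(\sqrt{k\log n})$, and so do those of $|\bX|$. The remaining part of $|\bX|$ is block diagonal, and we recurse on its two blocks. After $O(\log N)$ levels at most eight values remain in a block, whose Frobenius norm is then at most $\sqrt8$. Summing over the levels gives (a).

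(b) \emph{The tree.} By (a) there is an integer $q=O(\log(k\delta^{-1}\log N))$, $q\ge1$, with $2^{-q}\norm{\,|\bX|\,}\le\delta$. If $N\le kq$, apply $\bX$ densely. Otherwise cut an interval containing the nodes into $O(N/kq)$ consecutive half-open \emph{cells}, each containing at most $kq$ distinct values. The root cluster is their union. A cluster of more than one cell is \emph{inner}. Its children are its central cell, the one that contains its midpoint, and the unions of the cells to the left and to the right of it, when nonempty. Distinct inner clusters have distinct central cells, so there are $O(N/kq)$ clusters.

Call a pair $(\sigma,\tau)$ of a row cluster and a column cluster \emph{admissible} if each inner member has length at most $\dist(\sigma,\tau)$. Start from the pair of roots. In any pair that is not admissible, split a longest inner member into its children. This ends with a partition of the entries of $\bX$ into admissible pairs.

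\emph{The number of pairs.} Fix an inner cluster $\sigma$ of length $\ell$, and consider the pairs $(\sigma,\tau)$ in which $\sigma$ is split. Their clusters $\tau$ are disjoint, and they meet the closed interval $J$ of length $3\ell$ concentric with $\sigma$. So all but two of them lie in $J$. Unless $\tau$ is the root, its parent was split while paired with $\sigma$ or an ancestor of $\sigma$, and so has length at least $\ell$. If $\tau\subset J$, the closure of the central cell of that parent meets $J$. All but two such central cells lie in $J$, and then so does the midpoint of the parent.

Midpoints of distinct inner clusters of length at least $\ell$ are at least $\ell/2$ apart, because two such clusters are either disjoint or one lies on one side of the midpoint of the other. Hence there are at most nine parents, and $\sigma$ is split $O(1)$ times. The same holds for column clusters, so there are $O(N/kq)$ admissible pairs.

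\emph{The expansion.} On a pair of two cells put $\tilde X_{ij}=X_{ij}$. On any other admissible pair let $x^\circ$ be the midpoint of $\sigma$ if $\sigma$ is inner, and $x^\circ=x_i$ if $\sigma$ is a cell. Define $z^\circ$ likewise, and put $\zeta=1-(x_i-z_j)/(x^\circ-z^\circ)$. If $\rho$ is the sum of the half-lengths of the inner members, then $|x^\circ-z^\circ|\ge\dist(\sigma,\tau)+\rho\ge2\rho$, so $|\zeta|\le\frac12$. Put
\[
\tilde X_{ij}=(1-\zeta^q)X_{ij}=\frac{(x_i-z_j)X_{ij}}{x^\circ-z^\circ}\sum_{a<q}\zeta^a .
\]
Then $|\bX-\tilde\bX|\le2^{-q}|\bX|$ entrywise, so $\norm{\bX-\tilde\bX}\le\delta$.

\emph{Nested bases.} Let $\mathcal G$ be the column space of $[(x_i-z_j)X_{ij}]$. To an inner row cluster $\sigma$ attach the span of the vectors $(x_i^ag_i)_{x_i\in\sigma}$ with $a<q$ and $\bm g\in\mathcal G$. To a cell attach the whole coordinate space of its rows. These spaces have dimension at most $kq$, and each restricts into the spaces of the children. They contain the columns of the admissible blocks of $\tilde\bX$, since for inner $\sigma$ the quantity $\zeta$ is affine in $x_i$ and $x^\circ-z^\circ$ does not depend on $i$. Define the spaces of column clusters in the same way, and choose orthonormal bases of all the spaces.

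A product with $\tilde\bX$ now consists of an upward pass through the column bases, one coupling matrix for each admissible pair, and a downward pass through the row bases. These are $O(N/kq)$ products with matrices of size at most $kq$, or $O(Nkq)$ operations.
\end{proof}

In Theorem~\ref{thm:general}(b) the correction itself has displacement rank at most $p$, for the eigenvalues and the nodes $c(y_j)$. The proposition therefore applies it in $O(pM\log(p\eps^{-1}\log M))$ operations, which is the better count for very small $p$.

\section{A Fast Transform of Any Order from the Commutator}\label{sec:fast}

\subsection{Bands and Sampled Eigenvectors}

At level $\ell\ge0$ divide $(-1,1]$ into the $2^\ell$ intervals $I=(y_I-h,y_I+h]$, $h=2^{-\ell}$, and call those that contain a grid point \emph{bands}. They form a tree under inclusion. For an integer $m\ge1$, chosen later, put
\[
\beta(s)=\frac1{1+(s^2/6)^m},\qquad
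\varphi(s)=\begin{cases}1,&|s|\le2,\\ \beta(s),&2<|s|<3,\\ 0,&|s|\ge3,\end{cases}\qquad
\theta(s)=\varphi(2s/3),\qquad \psi(s)=\min(1,5/|s|).
\]
We have $1-\beta(s)\le(2/3)^m$ for $|s|\le2$, and $\beta(s)\le(6/s^2)^m\le(2/3)^m\,3/|s|$ for $|s|\ge3$. Hence
\begin{equation}\label{eq:filter}
|\varphi(s)-\beta(s)|\le\eta\psi(s),\qquad|\theta(s)-\beta(2s/3)|\le\eta\psi(s),\qquad\eta=(2/3)^m .
\end{equation}
Let $\bPhi_I$, $\bTh_I$ and $\bPsi_I$ be the diagonal matrices of the values of $\varphi$, $\theta$ and $\psi$ at $s=(y_j-y_I)/h$. Let $\bE_I$ consist of the columns of the identity that belong to the grid points in $I$. Each function equals one on the support of the one before it, so
\begin{equation}\label{eq:nest}
\bPhi_I\bE_I=\bE_I,\qquad\bPhi_I\bTh_I=\bPhi_I,\qquad\bTh_I\bPsi_I=\bTh_I,\qquad\bPhi_I\bPhi_{I'}=\bPhi_{I'}\quad(I'\subsetneq I).
\end{equation}
The last identity holds because the support for a child lies within $h/2+3h/2$ of $y_I$.

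The \emph{weight} $w_I=\operatorname{tr}\bPsi_I^2$ is at least the number of grid points in $I$. The values of $\psi^2$ at points spaced by two sum to at most $1+\frac12\int\psi^2=11$, so at every level
\begin{equation}\label{eq:mass}
\sum_Iw_I\le11M .
\end{equation}

We use the following theorem of Cohen, Nelson and Woodruff~\cite[Sec.~4]{cnw}. For a real matrix $\bF$, a number $w\ge1$ and $0<\delta<\frac12$, there is a diagonal matrix $\bm\Pi$ with $O(w/\delta^2)$ nonzero entries, computable in deterministic polynomial time, such that
\[
\norm{\bF^\T\bm\Pi^2\bF-\bF^\T\bF}\le\delta\bigl(\norm{\bF}^2+\norm{\bF}_F^2/w\bigr).
\]
Take $\bF=\bV^\T\bPsi_I$, $w=w_I$ and $\delta=\frac14$, and let $\bG_I$ consist of the nonzero columns of $\bV\bm\Pi$. It has $O(w_I)$ columns, which are multiples of distinct eigenvectors, and
\begin{equation}\label{eq:sample}
\bA\bG_I=\bG_I\bLam_I,\qquad\norm{\bPsi_I(\bG_I\bG_I^\T-\bI)\bPsi_I}\le\tfrac12,\qquad\norm{\bPsi_I\bG_I}^2\le\tfrac32,
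\end{equation}
where $\bLam_I$ is diagonal with distinct entries. At the root $\bPhi_I=\bTh_I=\bPsi_I=\bI$, and we take $\bG_I=\bV$.

\subsection{The Exact Factorization}

For each band define
\begin{equation}\label{eq:PB}
\bK_I=\bI+\bTh_I(\bG_I\bG_I^\T-\bI)\bTh_I,\qquad\bP_I=\bG_I^\T\bTh_I\bK_I^{-1},\qquad\bB_I=\bPhi_I\bG_I .
\end{equation}
By~\eqref{eq:nest} and~\eqref{eq:sample}, $\norm{\bK_I-\bI}\le\frac12$, $\norm{\bP_I}^2\le6$ and $\norm{\bB_I}^2\le\frac32$. The matrix $\bP_I$ encodes the part of a vector near the band by $O(w_I)$ coefficients, and $\bB_I$ decodes it.

Fix a depth $L$, and call the bands of level $L$ \emph{leaves}. For $\ell<L$ let $\bX_\ell$ be the block matrix with rows indexed by the bands $I$ of level $\ell$ and columns by the bands $I'$ of level $\ell+1$, with block $\bP_I\bB_{I'}$ if $I'\subset I$ and zero otherwise. Let $\bX_L$ be block diagonal, with the blocks $\bP_I\bE_I$ of the leaves.

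\begin{proposition}\label{prop:factor}
For every depth $L$,
\[
\bV^\T=\bX_0\bX_1\cdots\bX_L,
\]
and every product of consecutive factors has norm at most $6$.
\end{proposition}

\begin{proof}
\emph{Decoding is exact.} By~\eqref{eq:nest}, $\bPhi_I\bK_I=\bPhi_I\bG_I\bG_I^\T\bTh_I$, and therefore $\bB_I\bP_I=\bPhi_I$. It follows that $\bB_I\bP_I\bE_I=\bE_I$, and that $\bB_I\bP_I\bB_{I'}=\bB_{I'}$ for every descendant $I'$ of $I$.

\emph{The products.} By induction, the nonzero blocks of $\bX_a\cdots\bX_{b-1}$, $a<b\le L$, are $\bP_I\bB_{I'}$ with $I$ of level $a$ and $I'\subset I$ of level $b$. Likewise $\bX_a\cdots\bX_L$ is block diagonal with blocks $\bP_I\bE_I$. At the root this block is $\bV^\T$.

\emph{The norms.} The second kind of product has norm at most $\sqrt6$. For the first kind, a grid point lies in the support of at most three of the $\bPhi_{I'}$ of one level, so
\[
\Bigl\lVert\bP_I\sum_{I'\subset I}\bB_{I'}\bm a_{I'}\Bigr\rVert^2\le6\cdot3\cdot\tfrac32\sum_{I'\subset I}\norm{\bm a_{I'}}^2 .
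\]
Different bands $I$ have disjoint sets of descendants, so the norm is at most $\sqrt{27}$.
\end{proof}

\subsection{The Blocks as Cauchy-Like Stages}

\begin{proposition}\label{prop:blocks}
Let $I'$ be a child of $I$, and let $m$ exceed an absolute constant. Then $\bP_I\bB_{I'}$ is within $O(\eta)$ of a matrix of displacement rank at most $12mr$, for row nodes the entries of $\bLam_I$ and column nodes those of $\bLam_{I'}$.
\end{proposition}

\begin{proof}
\emph{The approximation.} Let $\tilde\bTh$ and $\tilde\bPhi$ be obtained from $\bTh_I$ and $\bPhi_{I'}$ by replacing $\varphi$ with $\beta$. They are rational functions of $\bD$ of degree $2m$. Put
\[
\tilde\bK=\bI-\tilde\bTh^2+\tilde\bTh\bG_I\bG_I^\T\tilde\bTh,\qquad\tilde\bX=\bG_I^\T\tilde\bTh\tilde\bK^{-1}\tilde\bPhi\,\bG_{I'} .
\]
By~\eqref{eq:filter} and~\eqref{eq:sample}, the matrices $(\bTh_I-\tilde\bTh)\bG_I$, $(\bPhi_{I'}-\tilde\bPhi)\bG_{I'}$ and $\bTh_I^2-\tilde\bTh^2$ have norm at most $2\eta$. Since $\bTh_I\bG_I$, $\bB_{I'}$ and $\bK_I^{-1}$ have norm at most two, $\tilde\bK$ is invertible for small $\eta$, and $\norm{\tilde\bX-\bP_I\bB_{I'}}=O(\eta)$.

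\emph{The rank.} The matrix $\bG_I\bG_I^\T$ commutes with $\bA$. By Proposition~\ref{prop:comm}(c), the commutators of $\bA$ with $\tilde\bTh$ and $\tilde\bPhi$ have rank at most $2mr$, and those with $\tilde\bK$ and $\tilde\bK^{-1}$ at most $8mr$. Hence
\[
\bLam_I\tilde\bX-\tilde\bX\bLam_{I'}=\bG_I^\T\bigl[\bA,\tilde\bTh\tilde\bK^{-1}\tilde\bPhi\bigr]\bG_{I'}
\]
has rank at most $12mr$.
\end{proof}

The covariance is not perturbed in this step. The approximation acts on functions of $\bD$, and the nodes are exact eigenvalues, which is why no eigenvalue gap enters the error.

\subsection{Operation Count}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
\emph{The error.} Put $\delta=\eps/(144(L+1))$, and suppose that each factor $\bX_\ell$ is replaced by a matrix within $\delta$ of it. Expand the product. A term with $s$ errors contains at most $s+1$ runs of exact factors, so by Proposition~\ref{prop:factor} the total error is at most
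\begin{equation}\label{eq:error}
\sum_{s\ge1}\binom{L+1}{s}\delta^s6^{s+1}=6\bigl((1+6\delta)^{L+1}-1\bigr)\le72(L+1)\delta=\eps/2 .
\end{equation}
Each factor has at most two nonzero blocks in a block row and one in a block column, so it suffices to approximate every block to within $\delta/2$.

\emph{The levels.} Let $L=O(\log M)$, so that $\log(1/\delta)=O(\chi)$. Propositions~\ref{prop:blocks} and~\ref{prop:cauchy}, with $m=O(\chi)$ and $k=12mr$, apply $\bP_I\bB_{I'}$ to the required accuracy in $O(r\chi^2(w_I+w_{I'}))$ operations. By~\eqref{eq:mass}, each factor $\bX_\ell$ with $\ell<L$ takes $O(r\chi^2M)$ operations.

\emph{The leaves.} Take $L=\lceil2\log M\rceil$. A leaf then has length at most $2/M^2$ and contains one grid point. So $\bP_I\bE_I$ is a single column with $O(w_I)$ entries, and $\bX_L$ is applied exactly in $O(M)$ operations.
\end{proof}

\begin{algorithm}[t]
\caption{KLT of a real stationary window to accuracy $\eps$}
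\label{alg:fast}
\begin{algorithmic}[1]
\STATE \textbf{Design:} compute $\bV$, after the reduction of Section~\ref{sec:main}, and fix the depth $L$
\STATE\quad for each band, select $\bG_I$ as in~\eqref{eq:sample} and form $\bP_I$ and $\bB_I$ from~\eqref{eq:PB}
\STATE\quad store the fast forms of the blocks $\bP_I\bB_{I'}$ and $\bP_I\bE_I$
\STATE \textbf{Apply:} $\hat{\bm x}\gets\bC\bm x$
\STATE\quad for each leaf, $\bm a_I\gets(\bP_I\bE_I)\,\bE_I^\T\hat{\bm x}$
\STATE\quad for $\ell=L-1,\dots,0$ and each band $I$ of level $\ell$, $\bm a_I\gets\sum_{I'}(\bP_I\bB_{I'})\,\bm a_{I'}$ over its children
\ENSURE the vector $\bm a_I$ of the root, within $\eps\norm{\bm x}$ of $\bU^\T\bm x$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fast} collects the steps.

\begin{remark}
The apply stage does not rely on constants of large size or high precision. The bases in Proposition~\ref{prop:cauchy} are orthonormal, so every stored block of the correction has norm $O(1)$. Within a stage, the gain from one intermediate value to another is a sum over $O(M)$ admissible pairs of terms of size $O(1)$. Products of consecutive approximate factors have norm $O(1)$, by the argument for~\eqref{eq:error}. All gains are thus $O(M^2)$, and the number of operations is polynomial in $M$ whatever $\eps$. For $\norm{\bm x}\le1$, rounding every constant and intermediate value of the correction to $O(\log(M/\eps))$ bits therefore adds an error of at most $\eps$. No such claim is made for the design stage.
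\end{remark}

\section{Rational Spectra}\label{sec:rational}

Assume now that $\bZ=\bA-c(\bD)$ has rank at most $p$, with $c$ of degree at most $p$ and injective on the grid. On most bands whose length is a fixed negative power of $p$, the function $c$ is nearly linear and the range of $\bZ$ has small numerical dimension. The tree can stop at that scale.

Let $\kappa$ be the least power of two with $\kappa\ge\max(p,128)$, and put
\[
L=8\log\kappa,\qquad H=\kappa^{-4},\qquad\Delta=\kappa^{-7},\qquad h=\kappa^{-8}.
\]
The leaves have half-length $h$, and the \emph{coarse} bands, those of level $L/2$, have half-length $H$. The derivative $c'$ has at most $4p$ zeros and poles in $\mathbb C$, counted with multiplicity. Call a coarse band $J$ \emph{regular} if $y_J$ is at distance at least $64pH$ from all of them. On the disc $|y-y_J|\le4H$ we then have $|c''/c'|\le1/(15H)$, and so
\begin{equation}\label{eq:linear}
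|c'(y)/c'(y_J)-1|\le e^{4/15}-1<\tfrac12 .
\end{equation}

For a regular $J$ let $\cS=\{j:|y_j-y_J|\le2H\}$. Write $\bZ_\cS$ and $\bG_\cS$ for the rows of $\bZ$ and $\bG_I$ in $\cS$, and $\bD_\cS=\diag(y_j)_{j\in\cS}$. Let the columns of $\bQ$ be an orthonormal basis of the range of $\bZ_\cS$, and put $\bT=\bQ^\T\bD_\cS\bQ$, a symmetric matrix of size at most $p$. A leaf $I$ is \emph{good} if it lies in a regular coarse band and $y_I$ is at distance at least $\Delta$ from the eigenvalues of the corresponding $\bT$. Otherwise it is \emph{bad}.

\begin{proposition}\label{prop:leaves}
Let $M\ge\kappa^7$. Take the entries of $\bLam_I$ as row nodes and the $c(y_j)$ as column nodes.

(a) [bad leaves] For every leaf, $\bP_I$ has displacement rank at most $3p$. The weights of the bad leaves sum to $O(M/\kappa)$.

(b) [good leaves] For a good leaf and $0<\delta\le\frac12$, $\bP_I$ is within $\delta$ of a matrix of displacement rank $O(r\log(1/\delta))$.
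\end{proposition}

\begin{proof}
\emph{From the samples to the leaf.} Suppose that $\bN$ is within a small $\delta'$ of $\bTh_I\bG_I$, and that $\bm\Omega=c(\bD)\bN-\bN\bLam_I$ has rank at most $k$. Put $\tilde\bK=\bI-\bTh_I^2+\bN\bN^\T$ and $\tilde\bP=\bN^\T\tilde\bK^{-1}$. Then $\norm{\tilde\bP-\bP_I}=O(\delta')$, and
\[
[c(\bD),\tilde\bK]=\bm\Omega\bN^\T-\bN\bm\Omega^\T,\qquad
\bLam_I\tilde\bP-\tilde\bP c(\bD)=-\bm\Omega^\T\tilde\bK^{-1}+\bN^\T[c(\bD),\tilde\bK^{-1}].
\]
So $\tilde\bP$ has displacement rank at most $3k$. The choice $\bN=\bTh_I\bG_I$ has $\bm\Omega=-\bTh_I\bZ\bG_I$, which proves the first claim of (a).

(a) \emph{The weight of the bad leaves.} At most $4p(64p+1)$ coarse bands are not regular, and each contains at most $\kappa^4$ leaves. Each of the at most $\kappa^4$ regular ones contains at most $p(\kappa+1)$ bad leaves. So there are $O(\kappa^6)$ bad leaves.

The sum $f(y)$ of $\psi^2((y-y_I)/h)$ over them satisfies $f\le11$ and $\int f=O(\kappa^{-2})$. Splitting the integral at $|y|=1-\kappa^{-2}$ gives
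\[
\int_0^\pi f(\cos\omega)\,d\omega=\int_{-1}^1\frac{f(y)\,dy}{\sqrt{1-y^2}}=O(1/\kappa).
\]
Each term of $f(\cos\omega)$ is unimodal on $[0,\pi]$ and at most one, so its sum over the points $\pi j/M$ is at most $2$ plus $M/\pi$ times its integral. The total weight is $O(\kappa^6+M/\kappa)=O(M/\kappa)$.

(b) \emph{The local coordinate.} Let $I\subset J$ be good. Subtract $c(y_I)$ from $c$ and $c(y_I)\bI$ from $\bA$, and divide both by $c'(y_J)$. This changes none of $\bG_I$, $\bQ$, $\bT$ or the displacement ranks. Now $c(y_I)=0$, and $|c'-1|\le\frac12$ on the disc of~\eqref{eq:linear}.

For complex $|u|\le\Delta/4$, the map $y\mapsto y-c(y)+u$ is a contraction of the disc $|y-y_I|\le\Delta/2$ into itself. Its fixed point $y(u)$ is an analytic inverse of $c$, real for real $u$. As $I$ is good,
\[
\bW(u)=(y(u)\bI-\bT)^{-1}=\sum_{a\ge0}\bW_au^a
\]
is analytic with norm at most $2/\Delta$ for $|u|\le\Delta/4$, and so $\norm{\bW_a}\le(2/\Delta)(4/\Delta)^a$. From here on $j$ ranges over the support of $\bTh_I$. These indices lie in $\cS$, and $u_j=c(y_j)$ satisfies $|u_j|\le7h$ and $y(u_j)=y_j$.

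\emph{The range of the departure.} Put
\[
\bGam=\bD_\cS\bQ-\bQ\bT=(\bI-\bQ\bQ^\T)(\bD_\cS-y_J\bI)\bQ,
\]
so that $\norm{\bGam}\le2H$. The matrix $\bD_\cS\bZ_\cS-\bZ_\cS\bD$ consists of rows of $[\bD,\bZ]=[\bD,\bA]$. Hence $(\bI-\bQ\bQ^\T)\bD_\cS\bZ_\cS$ has rank at most $r$, and so has $\bGam$. Row $j$ of the definition of $\bGam$ says that row $j$ of $\bQ$ is row $j$ of $\bGam\bW(u_j)$.

Let $\lambda_k$ be the entries of $\bLam_I$, and define $\bF$ by
\[
c(\bD_\cS)\bG_\cS-\bG_\cS\bLam_I=-\bZ_\cS\bG_I=\bQ\bF\diag(H+|\lambda_k|).
\]
On $\cS$ we have $|c|\le5H$, and the entries of $\bPsi_I$ there are at least $\kappa^{-4}$. So $\norm{\bF}\le6\norm{\bG_\cS}\le8\kappa^4$ by~\eqref{eq:sample}. Altogether
\begin{equation}\label{eq:series}
(u_j-\lambda_k)(\bG_I)_{jk}=(H+|\lambda_k|)\sum_{a\ge0}u_j^a(\bGam\bW_a\bF)_{jk}.
\end{equation}

\emph{The truncation.} The tail of~\eqref{eq:series} cannot simply be dropped, because $u_j-\lambda_k$ may vanish. Let $\iota(\lambda)=1$ for $|\lambda|\le14h$ and $\iota(\lambda)=0$ otherwise. For $|u|\le7h$ and $a\ge1$ put
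\[
e_a(u,\lambda)=(H+|\lambda|)\frac{u^a-\iota(\lambda)\lambda^a}{u-\lambda}=\sum_{b\ge0}u^bg_{ab}(\lambda).
\]
Here $g_{ab}(\lambda)$ equals $(H+|\lambda|)\lambda^{a-1-b}$ if $\iota(\lambda)=1$ and $b<a$, the negative of this if $\iota(\lambda)=0$ and $b\ge a$, and zero otherwise. In all cases $|g_{ab}|\le(H+14h)(14h)^{a-1-b}$. Multiplying a matrix entrywise by $e_a(u_j,\lambda_k)$ is a sum over $b$ of two-sided diagonal scalings, so it increases the norm by a factor at most
\[
\sum_{b\ge0}(7h)^b(H+14h)(14h)^{a-1-b}=2(H+14h)(14h)^{a-1}\le\kappa^4(14h)^a .
\]
For an integer $d\ge11$ let $\mathcal E_{jk}=\sum_{a\ge d}e_a(u_j,\lambda_k)(\bGam\bW_a\bF)_{jk}$. Since $H/\Delta=\kappa^3$ and $56/\kappa<\frac12$,
\[
\norm{\mathcal E}\le32\kappa^{11}\sum_{a\ge d}(56/\kappa)^a\le32\cdot56^{11}\sum_{a\ge d}2^{11-a}=O(2^{-d}).
\]
By~\eqref{eq:series},
\[
(u_j-\lambda_k)\bigl((\bG_I)_{jk}-\mathcal E_{jk}\bigr)=(H+|\lambda_k|)\Bigl(\sum_{a<d}u_j^a(\bGam\bW_a\bF)_{jk}+\iota(\lambda_k)\sum_{a\ge d}\lambda_k^a(\bGam\bW_a\bF)_{jk}\Bigr).
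\]
Every column on the right lies in the span of the vectors $(u_j^av_j)_j$ with $a<d$ and $\bm v$ in the range of $\bGam$, a space of dimension at most $rd$. Extend $\mathcal E$ by zero to the other rows. The first step, with $\bN=\bTh_I(\bG_I-\mathcal E)$ and $d=O(\log(1/\delta))$, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
If $M<\kappa^7$, then $\log M=O(\log2p)$ and part (a) applies. Otherwise use the depth $L=8\log\kappa$, which is both $O(\log 2p)$ and $O(\log M)$, and take $\delta$ as in Section~\ref{sec:count}. The factors $\bX_\ell$ with $\ell<L$ take $O(r\chi^2ML)$ operations in all.

The block $\bP_I\bE_I$ of a leaf is a submatrix of $\bP_I$ with $O(w_I)$ rows and columns and distinct column nodes. By Propositions~\ref{prop:leaves} and~\ref{prop:cauchy} and by~\eqref{eq:mass}, the good leaves take $O(r\chi^2M)$ operations. The bad leaves take
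\[
O\bigl((M/\kappa)\,p\log(p\delta^{-1}\log M)\bigr)=O\bigl(M(\chi+\log2p)\bigr).
\]
The error is bounded by~\eqref{eq:error}.
\end{proof}

With these parameters, which were chosen for a short proof, the shallow tree is used only for $M\ge2^{49}$. Part (b) is a statement about the order of growth.

\section{Other Windows and the Merged Correction}\label{sec:other}

\subsection{Vector and Integrated Windows}

Let $\nabla$ be the lower bidiagonal Toeplitz matrix of the first difference.

\begin{corollary}
(a) [vector windows] For $M$ samples of a real stationary process with $\mu$ channels, some KLT can be applied with error at most $\eps$, $0<\eps\le\frac12$, in $O(\mu^2M\log M\log^2(\mu\eps^{-1}\log M))$ operations.

(b) [integrated windows] Theorem~\ref{thm:main}(a) holds for the covariance $\nabla^{-d}\bR(\nabla^{-d})^\T$ of the $d$-fold integral of a real stationary window, started at zero. If the stationary spectrum is strictly positive and rational of order at most $p$, Theorem~\ref{thm:main}(b) holds with $p+d$ in place of $p$.
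\end{corollary}

\begin{proof}
(a) A block Toeplitz matrix has a commutator of rank at most $4\mu$ with $\bY\otimes\bI_\mu$, by the argument of Proposition~\ref{prop:comm}(a). After a DCT-II of each channel, Section~\ref{sec:fast} applies with $r=4\mu$ and every grid point repeated $\mu$ times. Three details change. The reduction uses any diagonal matrix with distinct entries in place of $\bD$. The bound~\eqref{eq:mass} becomes $11\mu M$. The block of a leaf has $\mu$ columns, so $\bX_L$ takes $O(\mu^2M)$ operations.

(b) The covariance is a product of three Toeplitz matrices, so its commutator with $\bY$ has rank at most $12$. For the second claim use its inverse $(\nabla^d)^\T\bR^{-1}\nabla^d$, which has the same eigenvectors and commutator rank. With $c=\nu/\alpha$, the matrices
\[
\bR^{-1}-c(\bY)^{-1},\qquad[\nabla^d,c(\bY)^{-1}],\qquad(\nabla^d)^\T\nabla^d-(2\bI-2\bY)^d
\]
have ranks at most $2p$, $4p$ and $2d$. The first two bounds come from Proposition~\ref{prop:comm}, and the third matrix vanishes outside its first and last $d$ rows. So the inverse differs from $(2\bI-2\bY)^dc(\bY)^{-1}$ by rank at most $6p+2d$, and Theorem~\ref{thm:general}(b) applies.
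\end{proof}

\subsection{Ranks of the Merged Correction}

The correction of one parity branch, with its cascade multiplied out, is called the merged correction in~\cite{thornton}. Its off-diagonal blocks are found there to have small numerical rank for orders up to four, and the general case is left open. The following example shows that these ranks are not bounded independently of the order.

\begin{proposition}\label{prop:merged}
Let $p$ be even, $M=4p$, and $x_t=\rho x_{t-p}+\epsilon_t$ with $\rho=\frac12$ and white innovations of unit variance. In the odd branch, of dimension $2p$, order the cosine vectors by the value of the symbol $1+\rho^2-2\rho\cos p\omega$ and the eigenvectors by the eigenvalue of $\bR^{-1}$. Then all singular values of the two $p\times p$ off-diagonal blocks of the merged correction exceed $0.07$.
\end{proposition}

\begin{proof}
\emph{Reduction to planes.} An odd vector, one with $x_{M-1-n}=-x_n$, is determined by the $p/2$ quadruples $\xi_t=x_{s+pt}$, $0\le t\le3$, $0\le s<p/2$. On each quadruple $\bR^{-1}$ acts as the first-order precision, which is tridiagonal with diagonal $(1,1+\rho^2,1+\rho^2,1)$ and off-diagonal entries $-\rho$. The member of the cosine class with symbol $2\cos p\omega$ acts as $\xi_t\mapsto\xi_{t-1}+\xi_{t+1}$, where the even extension gives $\xi_{-1}=-\xi_3$ and $\xi_4=-\xi_0$. On the two invariant planes $(\xi_0,\xi_1,\pm\xi_1,\pm\xi_0)$, this member and $(\bI-\bR^{-1})/\rho$ have the matrices
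\[
\begin{bmatrix}\mp1&1\\1&\pm1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&1\\1&\pm1-\rho\end{bmatrix}.
\]

\emph{The angles.} Each of these matrices has one positive and one negative eigenvalue, so the halves of the two orderings are the positive and the negative eigenspaces. The singular values in question are therefore the sines of the angles between the positive eigenvectors in each plane, with multiplicity $p/2$. The angles are $\frac12(\arctan4-\frac\pi4)$ and $\frac12(\arctan\frac43-\frac\pi4)$, and their sines exceed $0.26$ and $0.07$.
\end{proof}

\section{Conclusion}

The cost of applying the KLT of a real stationary window need not be linear in the order of its model. The covariance commutes with the generator of the cosine class up to rank four at every order, and this is enough to factor the correction into $O(\log M)$ sparse layers of nearly Cauchy-like blocks. For a rational spectrum of order $p$, $O(\log2p)$ layers suffice. After the design stage, and at fixed accuracy, the whole transform takes $O(M\log M(\log\log M)^2)$ operations for every window, and $O(M\log M)$ for orders up to $M^{1/(\log\log M)^2}$. The error is measured against an exact eigenbasis and does not depend on the eigenvalue gaps.

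Two questions remain. The design stage here starts from a dense eigendecomposition, and we do not know whether it can be made nearly linear in $M$. The factor $(\log\log M)^2$ comes from errors that accumulate over the levels of the two trees, and we do not know whether it can be removed.

\end{document}
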